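# The Minimax Tradeoff between Communication Rounds and Risk in Decentralized Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ agents that each hold $n$ examples of one regression function in a reproducing kernel Hilbert space, but draw their inputs from different distributions. We determine how accurately they can learn in $R$ rounds of communication. If the effective dimension at regularization $\lambda$ is at most $\lambda^{-\gamma}$, then for large $n$ the minimax excess risk is

$$\big(n\min\{R^{2\gamma},N\}\big)^{-1/(1+\gamma)},$$

up to constants and a factor $\log(2NR)$ multiplying $R$. Thus $R$ rounds are worth the data of about $R^{2\gamma}$ agents, and centralized accuracy takes about $N^{1/(2\gamma)}$ rounds.

The main result is the lower bound. It holds for every protocol whose total communication is subquadratic in the model size, with no restriction on the messages, the censoring rule, the local computation or the form of the predictor. Its proof uses Gaussian integration by parts to show that one round of arbitrary messages advances a hidden Krylov sequence by only logarithmically many steps. A random feature method with model-size messages gives the matching upper bound.

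**Keywords:** Decentralized nonparametric learning, random features, communication censoring, round complexity, minimax lower bounds.

## 1 Introduction

Agents in a network can predict better by pooling what they have observed. When the data must stay where they were collected, the pooling is done through messages, and every round of messages costs time and energy. It is therefore natural to ask how much accuracy a given number of rounds can buy.

For kernel regression, Xu et al. (2021) showed that shared random features give the agents a common finite parameterization. Their algorithms DKLA and COKE optimize it by ADMM, and COKE withholds updates that are too small to be informative. With $T$ examples in total and about $\sqrt T$ features, they obtain excess risk $O(T^{-1/2})$ as the number of iterations tends to infinity. They leave open an explicit tradeoff between communication and accuracy (their Remark 2).

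We ask for the best tradeoff over all algorithms. If a fixed number of agents sample the same distribution, a single averaging step is already optimal under standard regularity conditions (Zhang et al., 2015). The question has content when the input distributions differ, so we drop the common-distribution assumption of Xu et al. (2021).

Lower bounds from distributed optimization do not answer it. They restrict the operations that an algorithm may perform, whereas a censoring rule or an encoder can be any function of the local data. They also concern the computation of one parameter vector, which a learner may never need. We prove a lower bound that has neither limitation, and we show that it is attained.

### 1.1 Related work

**Distributed kernel learning.** The centralized rate is $T^{-1/(1+\gamma)}$ (Caponnetto and De Vito, 2007), and random features can attain it (Rahimi and Recht, 2007; Rudi and Rosasco, 2017). For identically distributed agents, see Zhang et al. (2015), Lin et al. (2020) and Richards et al. (2020). Su et al. (2023) and Park et al. (2024) obtain optimal or nearly optimal rates for heterogeneous agents, with stopping times that grow with $T$. These works do not bound the necessary number of rounds.

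**Lower bounds on communication.** Arjevani and Shamir (2015) and Scaman et al. (2017) prove round lower bounds under span assumptions. The former also prove an assumption-free bound for one round and subquadratic communication, and ask for assumption-free bounds for several rounds. Dagan et al. (2019) prove quadratic one-way bounds for linear prediction. Vempala et al. (2020) and Ghadiri et al. (2024) study the number of bits needed to compute a regression vector. In the matrix–vector query model, Krylov-type lower bounds are known (Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026). Statistical lower bounds such as those of Barnes et al. (2020) and Szabó and van Zanten (2020) count bits, and give no more than the centralized rate once every agent can send a whole model.

**Origins of the methods.** Our algorithm minimizes the multi-task objective of Evgeniou and Pontil (2004) through local proximal steps, as in Dinh et al. (2020) and, with acceleration, Hanzely et al. (2020). We claim no novelty for its design. The lower bound follows the pointer-chasing intuition of Nisan and Wigderson (1993). It uses the rectangle property of protocols, and it bounds a conditional Gaussian mean by the message length in the manner of Barnes et al. (2020).

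### 1.2 Contributions

- We prove that every $R$-round protocol with sufficiently subquadratic communication has worst-case excess risk at least $c\,(n(R\log 2NR)^{2\gamma})^{-1/(1+\gamma)}$. To our knowledge, this is the first lower bound on rounds for distributed kernel regression that allows arbitrary messages and arbitrary predictors.
- We attain this bound, without the logarithm, using one random feature vector per agent and round. For $\gamma=1$, which imposes no spectral condition, the tradeoff is $\sqrt{N/T}/R+1/\sqrt T$.
- We show that neither censoring nor longer messages can replace rounds, until the communication becomes quadratic in the model size. At that point one round suffices.

### 1.3 Organization and notation of the paper

**Organization.** Section 2 states the problem, Section 3 gives the algorithm, and Section 4 gives the results. Section 5 describes their limitations. The proofs are in the appendices.

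**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. We set $|v|_H^2=v^\top Hv$ and $\|v\|_{L^2}^2=\mathbb E|v|^2$. The positive constants $c,C$ may change from line to line and, unless stated otherwise, depend at most on $\gamma$. The Chebyshev polynomials $U_s$ are defined by

$$U_{-1}=0,\qquad U_0=1,\qquad U_{s+1}(w)=wU_s(w)-U_{s-1}(w).$$

They satisfy $U_s(2\cos a)=\sin((s+1)a)/\sin a$, and they are orthonormal for the semicircle law $\mathrm{sc}$ on $[-2,2]$.

## 2 Problem Statement

Let $\kappa$ be a kernel with $\kappa(x,x)\le1$ and a separable reproducing kernel Hilbert space $\mathcal H$. Agent $i\in\{1,\dots,N\}$ holds $n$ independent examples

$$y_{i,t}=f^*(x_{i,t})+\varepsilon_{i,t},\qquad x_{i,t}\sim p_i .$$

The agents' samples are independent, and the distributions $p_i$ are unknown. We put $T=Nn$. The pooled covariance operator and its effective dimension are

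$$\Sigma=\frac1N\sum_i\mathbb E_{p_i}\big[\kappa(x,\cdot)\otimes\kappa(x,\cdot)\big],\qquad d_{\rm eff}(\lambda)=\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big).$$

An **$(R,B)$-protocol** has $R\ge1$ rounds. In each round all agents simultaneously broadcast a possibly empty string. The string is any measurable function of the agent's data, the earlier broadcasts and shared randomness. For each value of the randomness there are at most $2^B$ possible transcripts. In particular, messages of total length at most $B'$ bits give $B\le2(B'+NR)$, even when silence is free.

At the end, agent $i$ outputs any function $\hat f_i$ determined by its data, the transcript and the randomness. As in Xu et al. (2021), each agent is charged for its own predictor. The excess risk is

$$\mathcal E=\frac1N\sum_{i=1}^N\mathbb E\,\|\hat f_i-f^*\|_{L^2(p_i)}^2 .$$

A lower bound in this model also applies on every network topology, and to protocols that must agree on a common predictor.

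## 3 Algorithm Development

### 3.1 Random features

The agents use their shared randomness to draw independent centered Gaussian processes $g_1,\dots,g_L$ with covariance $\kappa$. They set

$$\phi(x)=L^{-1/2}\big(g_1(x),\dots,g_L(x)\big)^\top,$$

and replace $\phi(x)$ by zero when its norm exceeds 2. For $\gamma=1$ and a shift-invariant kernel, ordinary random Fourier features can be used instead.

### 3.2 CHALK: Chebyshev-accelerated, locally corrected kernel learning

Let $\hat R_i(\theta)=\frac1n\sum_t(\theta^\top\phi(x_{i,t})-y_{i,t})^2$. Each agent adds a local correction $w_i$ to a shared vector $\theta$. The objective is

$$J(\theta,w_1,\dots,w_N)=\lambda|\theta|^2+\frac1N\sum_i\Big(\hat R_i(\theta+w_i)+\mu|w_i|^2\Big).\tag{1}$$

Let $w_i(\theta)$ minimize the $i$-th summand. Eliminating the corrections leaves a problem in $\theta$ with condition number at most $1+\mu/\lambda$. The statistical price of the corrections is $d_{\rm eff}(\mu)/n$. We balance these two effects by taking

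$$\lambda=(nR^{2\gamma})^{-1/(1+\gamma)},\qquad\mu=R^2\lambda,\qquad L=\lceil8\lambda^{-\gamma}\rceil.\tag{2}$$

**Algorithm 1: CHALK run at agent $i$**

1. Construct the features, and set $\theta^{-1}=\theta^0=0$.
2. For $r=0,\dots,R-1$:
   - Transmit $w_i(\theta^r)$, rounded with Euclidean error at most $R^{-3}$.
   - Let $\bar w^r$ be the average of the transmitted vectors, and set
   $$\theta^{r+1}=\frac{(r+1)\big((2-R^{-2})\theta^r+\bar w^r\big)-r\theta^{r-1}}{r+2}.$$
3. Output $(\theta^R+w_i(\theta^R))^\top\phi(\cdot)$, clipped to $[-1,1]$.

Only averages are needed. On a connected graph, a round can therefore be carried out on a spanning tree with at most two transmissions per agent.

## 4 Theoretical Guarantees

We make the following assumptions.

**Assumption 1.** $\|f^*\|_{\mathcal H}\le1$, $\mathbb E[\varepsilon\mid x]=0$ and $\mathbb E[\varepsilon^2\mid x]\le1$.

**Assumption 2.** For a known $\gamma\in(0,1]$, $d_{\rm eff}(\lambda)\le\lambda^{-\gamma}$ for all $\lambda>0$.

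Assumption 2 always holds with $\gamma=1$. No similarity between the $p_i$ is assumed.

### 4.1 Generalization property of CHALK

**Theorem 1 [Upper bound].** *Suppose that Assumptions 1 and 2 hold, $R\le N^{1/(2\gamma)}$ and $n\ge(C\log 2T)^{1+1/\gamma}$. Then CHALK can be run with $O(L\log T)$ bits per message, and*

$$\mathcal E\le C\,(nR^{2\gamma})^{-1/(1+\gamma)}.$$

**Proof.** See Appendix A.

### 4.2 A lower bound for all protocols

**Theorem 2 [Lower bound].** *There are universal constants $c,C$ for which the following holds. Let $\kappa$ be the linear kernel on the unit ball of $\ell_2$, and let*

$$1\le B\le(2NR)^{-CR}\,n^{2\gamma/(1+\gamma)}.\tag{3}$$

*For every $(R,B)$-protocol there is an instance satisfying Assumptions 1 and 2, with standard Gaussian noise, on which*

$$\mathcal E\ge c\,\big(n(R\log 2NR)^{2\gamma}\big)^{-1/(1+\gamma)}.$$

*For $\gamma=1$, the same holds for the Gaussian kernel $e^{-|x-x'|^2/2}$ in input dimension $\lceil\sqrt n\rceil+1$.*

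**Proof.** See Appendices B and C.

In the hard instance, each $p_i$ is uniform on $\delta d$ points of $\mathbb R^d$, for a small constant $\delta$. These points are drawn from a Gaussian law with covariance proportional to $W^2+\alpha^2I$, where $W$ is a hidden random matrix. An agent's points are linearly independent, so by themselves they impose no linear relation on its labels.

To improve substantially on its local label averages, the agent must find a vector correlated with $U_s(W)b$, where $b$ is fixed and $s$ is of order $1/\alpha$. We show that each round raises the attainable degree $s$ by only $O(\log(N/\alpha))$.

### 4.3 The tradeoff between rounds and risk

Let $\mathfrak M(R,B)$ be the smallest worst-case excess risk of an $(R,B)$-protocol, under Assumptions 1 and 2, for the linear kernel of Theorem 2.

**Corollary 3.**

*(a) Fix $N$ and $R$. Let $n\to\infty$ with $n^{\gamma/(1+\gamma)}\log n=o(B)$ and $B=o(n^{2\gamma/(1+\gamma)})$. Then, for all large $n$,*

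$$c\,\big(n\min\{(R\log2NR)^{2\gamma},N\}\big)^{-\frac1{1+\gamma}}\le\mathfrak M(R,B)\le C\,\big(n\min\{R^{2\gamma},N\}\big)^{-\frac1{1+\gamma}}.$$

*(b) Let $N\ge2$, $T\ge16$ and $\eta>0$. Suppose that $1\le B\le T^{2\gamma/(1+\gamma)-\eta}$ and $\mathfrak M(R,B)\le D\,T^{-1/(1+\gamma)}$. Then*

$$R\ge c(\gamma,\eta,D)\,\min\Big\{\frac{N^{1/(2\gamma)}}{\log N},\ \frac{\log T}{\log\log T}\Big\}.$$

**Proof.** See Appendix C.

**Remark 1.** Iterations in which every agent is censored need not be counted. Suppose that an algorithm runs for $I$ iterations with $M$-bit messages, and that someone transmits in at most $R$ of them. Let each agent announce when it would next transmit if everyone else stayed silent, and what it would send. One such round determines the next nonsilent iteration. This gives an $R$-round protocol with $B=O(NR(M+\log I))$, to which Theorem 2 applies.

**Remark 2.** The exponent of $n$ in (3) cannot be increased. With $O(NL^2\log T)$ bits, the agents can broadcast their feature Gram matrices and feature–label products in one round. Each can then minimize (1) by itself, with the parameters (2) for $R=\lfloor N^{1/(2\gamma)}\rfloor$. By the analysis in Appendix A, this attains the centralized rate.

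**Remark 3.** Faster eigenvalue decay increases the number of rounds needed for centralized accuracy. The benefit of pooling lies in the directions that $T$ examples resolve and $n$ examples do not. The faster the decay, the wider the range of eigenvalues that these directions span.

## 5 Concluding Remarks

For heterogeneous kernel regression with subquadratic communication, $R$ rounds multiply the effective local sample size by about $R^{2\gamma}$, up to the ceiling $N$.

The results have four limitations.

- A logarithmic gap in the number of rounds remains.
- Condition (3) requires $n$ to be exponentially large in $R$. The count $N^{1/(2\gamma)}$ is therefore shown to be necessary only for $N$ up to a power of $\log T$. For larger $N$ we obtain only Corollary 3(b).
- The hard inputs are high-dimensional. A particular kernel on a fixed low-dimensional domain may be easier.
- The upper bound gives each agent its own predictor. The lower bound covers a common predictor, but we do not match it in that case.

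## Appendix A. Proof of Theorem 1

Let $P$ and $\hat P$ denote the population and empirical averages over all agents. The hypotheses and (2) give

$$\lambda\ge\frac1T,\qquad\min\{T\lambda,n\mu\}\ge\lambda^{-\gamma}\ge C\log 2T,\qquad\frac LT+\frac{d_{\rm eff}(\mu)}n\le10\lambda.\tag{4}$$

**Lemma 4.** *There is a vector $\theta^\circ$, depending on the features but not on the sample, such that $\mathbb E|\theta^\circ|^2\le2$ and the error $e=f^*-\phi^\top\theta^\circ$ satisfies $\mathbb E\,Pe^2\le2\lambda$.*

**Proof.** Before truncation, write $\phi(x)=S\kappa(x,\cdot)$, where $S$ has independent $\mathcal N(0,1/L)$ entries in an orthonormal basis of $\mathcal H$. Let $V$ be the span of $f^*$ and the eigenvectors of $\Sigma$ with eigenvalue above $\lambda$. Then $\dim V\le2d_{\rm eff}(\lambda)+1$, and the trace of $\Sigma$ on $V^\perp$ is at most $2\lambda d_{\rm eff}(\lambda)$.

Put $\theta^\circ=S_V(S_V^\top S_V)^{-1}f^*$, where $S_V$ is the restriction of $S$ to $V$. The mean of an inverse Wishart matrix gives $\mathbb E|\theta^\circ|^2\le L/(L-\dim V-1)\le2$.

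The error involves only the restriction of $S$ to $V^\perp$, which is independent of $\theta^\circ$. Its mean square is therefore at most $4\lambda d_{\rm eff}(\lambda)/L\le\lambda$. At each $x$, truncation has probability at most $\mathbb P(\chi_L^2>4L)\le e^{-L/2}\le\lambda$, and it leaves an error $|f^*(x)|\le1$. ∎

For Fourier features and $\gamma=1$, write $f^*(x)=\mathbb E[a(\omega,b)\sqrt2\cos(\omega^\top x+b)]$ with $\mathbb Ea^2\le1$. The choice $\theta^\circ_l=a(\omega_l,b_l)/\sqrt L$ gives $\mathbb E\,Pe^2\le2/L$, so the lemma holds for them too.

**The exact minimizer.** Use the coordinates

$$\vartheta=\big(\sqrt\lambda\,\theta,\ \sqrt{\mu/N}\,w_1,\ \dots,\ \sqrt{\mu/N}\,w_N\big),$$

and define $\Phi(x,i)$ by $\vartheta^\top\Phi(x,i)=(\theta+w_i)^\top\phi(x)$. Then $J=\hat P(\vartheta^\top\Phi-y)^2+|\vartheta|^2$. Put $G=I+\hat P[\Phi\Phi^\top]$. Let $\hat\vartheta$ minimize $J$, and let $\vartheta^\circ$ correspond to $(\theta^\circ,0,\dots,0)$.

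Since $G(\hat\vartheta-\vartheta^\circ)=\hat P[(e+\varepsilon)\Phi]-\vartheta^\circ$, we have

$$\mathbb E|\hat\vartheta-\vartheta^\circ|_G^2\le3\,\mathbb E\Big[\hat Pe^2+\frac{\operatorname{tr}(I-G^{-1})}T+\lambda|\theta^\circ|^2\Big].$$

The Gram matrix of the vectors $\Phi/\sqrt T$ is the sum of a positive semidefinite matrix of rank at most $L$ and the block diagonal matrix with blocks $K_i/(n\mu)$. Here $K_i$ is the feature Gram matrix of agent $i$. With $\psi(u)=u/(1+u)$, eigenvalue interlacing gives

$$\operatorname{tr}(I-G^{-1})\le L+\sum_i\operatorname{tr}\psi\big(K_i/(n\mu)\big).$$

Truncating features only decreases the last sum, again by interlacing. The map $\operatorname{tr}\psi$ is concave. Applying Jensen's inequality to the features, then to the sample, and then to the average over agents bounds the expected sum by $Nd_{\rm eff}(\mu)$. By (4),

$$\mathbb E|\hat\vartheta-\vartheta^\circ|_G^2\le C\lambda.\tag{5}$$

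**The iteration.** Let $F(\theta)=\min_wJ(\theta,w)$, with minimizer $\hat\theta$. Then $F(\theta)-F(\hat\theta)=|\theta-\hat\theta|_H^2$ for a matrix $0\prec H\preceq2\mu I$, and

$$H(\theta-\hat\theta)=\lambda\theta-\frac\mu N\sum_iw_i(\theta).$$

Without rounding, $z^r=(r+1)(\theta^r-\hat\theta)$ satisfies $z^{r+1}=(2I-H/\mu)z^r-z^{r-1}$. Hence

$$\theta^R-\hat\theta=-p(H)\hat\theta,\qquad p(u)=\frac{U_R(2-u/\mu)}{R+1}.$$

On $[0,2\mu]$, the trigonometric formula for $U_R$ gives $|p(u)|\le1$ and $u\,p(u)^2\le2\mu/(R+1)^2\le2\lambda$.

Rounding adds a vector of norm at most $(r+1)R^{-3}$ to the recurrence at step $r$. Since $|U_s|\le s+1$ on $[-2,2]$, these errors move $\theta^R$ by at most $1/R$. Therefore

$$|\theta^R-\hat\theta|_H\le|\hat\theta-\theta^\circ|_H+\sqrt{2\lambda}\,(|\theta^\circ|+1).$$

Let $\vartheta^R$ be the final parameter. Then $|\vartheta^R-\hat\vartheta|_G=|\theta^R-\hat\theta|_H$. Moreover $|\hat\theta-\theta^\circ|_H\le|\hat\vartheta-\vartheta^\circ|_G$, because $F(\theta^\circ)\le J(\vartheta^\circ)$. Thus (5) also holds for $\vartheta^R$.

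**The population risk.** By (4), $(1+|\Phi|^2)/T\le9\lambda^\gamma$. The matrix Chernoff inequality (Tropp, 2012) shows that $G\succeq\frac12(I+P[\Phi\Phi^\top])$, except with probability at most $(N+1)L\exp(-\lambda^{-\gamma}/72)\le1/T$. When this holds, the risk is at most $2Pe^2+4|\vartheta^R-\vartheta^\circ|_G^2$. Otherwise clipping bounds it by 4.

Finally, all labels are at most $T^2$ in absolute value, except with probability $2/T^3$. On that event all iterates are polynomially bounded in $T$, so $O(\log T)$ bits per coordinate suffice. Off that event the agents may saturate their messages, and the risk is again at most 4. Adding these contributions gives $\mathcal E\le C\lambda$. ∎

## Appendix B. A Propagation Bound for Arbitrary Protocols

All constants in this appendix are universal. Let $\delta$ be a small constant, fixed in Lemma 9, with $1/\delta$ an integer. Let $m=\delta d$ be an integer, and let $\alpha\in(0,1]$.

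Let $W$ be a symmetric $d\times d$ Gaussian matrix with density proportional to $\exp(-d\|W\|_F^2/4)$. For $j\le N$, let $Z_j$ and $E_j$ be $m\times d$ matrices with independent $\mathcal N(0,1/d)$ entries. All these matrices are independent. Agent $j$ receives

$$X_j=Z_jW+\alpha E_j,$$

and $Z=(Z_1,\dots,Z_N)$ is public. Fix a deterministic protocol on these inputs with at most $2^B$ transcripts, and let $\Pi_t$ be its transcript after $t$ rounds. Put

$$\xi=\max\{d^{-1/4},B/d^2\},$$

and assume that $\xi\le1$.

Let $\mathcal F_{t,i}$ be the $\sigma$-field generated by $Z$, $Z_iW$, $E_i$ and $\Pi_t$. It contains everything that agent $i$ knows after round $t$. A **$(t,i)$-probe** is an $\mathcal F_{t,i}$-measurable $d\times d$ matrix $K$ with

$$\|K\|\le1,\qquad\mathbb E\|K\|_F^2\le\xi d.$$

For a random vector $v$, let $[v]_t$ be the supremum of $\|Kv\|_{L^2}$ over all $i$ and all $(t,i)$-probes $K$. Set $[v]_{-1}=0$. Fix a unit vector $b$, and write $v_s=U_s(W)b$.

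**Theorem 5 [Propagation bound].** *For $t\ge0$ and $0\le s\le d$,*

$$[v_s]_t\le(CN/\alpha)^{t+1}\big(2^{-s}+C^s\sqrt\xi\big).$$

We use the standard Gaussian norm bounds (Davidson and Szarek, 2001). Each of the following fails with probability at most $2e^{-du^2/4}$.

- For $m'\ge m$, the singular values of an $m'\times m$ matrix with independent $\mathcal N(0,1/d)$ entries are within $\sqrt{m/d}+u$ of $\sqrt{m'/d}$.
- The compression of $W$ to a fixed subspace of dimension $m'$ has norm at most $2\sqrt{m'/d}+u$.

In particular, $\mathbb E(1+\|W\|)^p\le C^p$ for $p\le20d$. We call an event *rare* if its probability is at most $Ce^{-cd}$.

**Lemma 6.** *Suppose that $|f(w)|+|f'(w)|\le M(1+|w|)^p$ with $p\le d$. For every fixed unit vector $u$,*

$$\Big|\mathbb E\,u^\top f(W)u-\int f\,d\mathrm{sc}\Big|\le C^{p+1}Md^{-1/4},\qquad\operatorname{Var}\big(u^\top f(W)u\big)\le C^{p+1}M^2/d.$$

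**Proof.** By rotation invariance, the mean equals $\mathbb E\operatorname{tr}f(W)/d$. The expected spectral distribution function of $W$ is uniformly within $Cd^{-1/4}$ of the semicircle distribution function (Bai, 1993). Integrate by parts, using this bound on $[-3,3]$ and the tail bound for $\|W\|$ outside.

The gradient of $W\mapsto u^\top f(W)u$ has Frobenius norm at most $\max_{|w|\le\|W\|}|f'(w)|$. The variance bound follows from the Gaussian Poincaré inequality. ∎

The next lemma is the only place where the division into rounds is used.

**Lemma 7.** *Given $(W,Z,\Pi_t)$, the matrices $E_1,\dots,E_N$ are independent. Their conditional means $\bar E_j$ vanish for $t=0$. For $t\ge1$, the matrix $\bar E_j$ is $\mathcal F_{t-1,j}$-measurable, $\mathbb E\|\bar E_j\|_F^2\le2B/d$, and the event $\|\bar E_j\|>3$ is rare.*

**Proof.** Fix $W$, $Z$ and a transcript $\pi$ of $t$ rounds. Let $A_j$ be the set of values of $E_j$ for which agent $j$, on hearing the messages in $\pi$, sends its own messages in $\pi$. Then $\{\Pi_t=\pi\}=\bigcap_j\{E_j\in A_j\}$. This proves independence, and shows that $\bar E_j$ is the Gaussian mean of $A_j$.

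The set $A_j$ depends only on $Z$, $Z_jW$, the first $t-1$ rounds and agent $j$'s own message in round $t$. All of these are $\mathcal F_{t-1,j}$-measurable.

By Jensen's inequality, every matrix $M$ satisfies

$$e^{\langle M,\bar E_j\rangle}\le e^{\|M\|_F^2/(2d)}/\mathbb P(E_j\in A_j).$$

Taking $M=d\bar E_j$ gives

$$\|\bar E_j\|_F^2\le\frac2d\log\frac1{\mathbb P(E_j\in A_j)}\le\frac2d\log\frac1{\mathbb P(\Pi_t=\pi\mid W,Z)}.$$

The expectation of the last logarithm is an entropy, so it is at most $B\log2$. Finally, Jensen's and Markov's inequalities give $\mathbb P(\|\bar E_j\|>3)\le\mathbb E(\|E_j\|-2)_+\le Ce^{-cd}$. ∎

Now fix an agent $i$. Let $P$ be the orthogonal projection onto the row space of $Z_i$, and let $Q=I-P$. Then $\operatorname{tr}Q=(1-\delta)d$. The matrix $A=W-QWQ$ is $\mathcal F_{0,i}$-measurable. The Chebyshev recurrence can be written as

$$v_{s+1}=Av_s-(P+\delta Q)v_{s-1}+r_s,\qquad r_s=QWQv_s-(1-\delta)Qv_{s-1}.\tag{6}$$

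We show that agent $i$ can detect $r_s$ only if some agent could detect $v_s$ one round earlier.

**Lemma 8.** *For every $(t,i)$-probe $K$ and every $s\le d$,*

$$\|Kr_s\|_{L^2}\le\frac{CN}\alpha\big([v_s]_{t-1}+C^s\sqrt\xi\big).$$

**Proof.** *Integration by parts.* Condition on $Z$, $A$, $E_i$ and all the $X_j$. This fixes the transcript and $K$. The conditional density of the remaining block $QWQ$ is proportional to

$$\exp\Big(-\frac d4\|QWQ\|_F^2-\frac d{2\alpha^2}\sum_{j\ne i}\|X_j-Z_jW\|_F^2\Big).$$

Let $(e_a)$ be an orthonormal basis of the range of $Q$, and let $D_{aa'}$ differentiate $W$ in the direction $e_ae_{a'}^\top+e_{a'}e_a^\top$. The logarithmic derivative of the density is $-d\,e_a^\top(W-S)e_{a'}$, where

$$S=\frac1\alpha\sum_{j\ne i}\big(Z_j^\top E_j+E_j^\top Z_j\big).$$

Put $\ell=K^\top Kr_s$. With $K$ fixed, both $\ell$ and $v_s$ are polynomials in $W$. Integration by parts gives

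$$\mathbb E\,\ell^\top Q(W-S)Qv_s=\frac1d\,\mathbb E\sum_{a,a'}D_{aa'}\big[(e_a^\top\ell)(e_{a'}^\top v_s)\big].\tag{7}$$

The protocol itself is not differentiated.

*The derivative of $v_s$.* Differentiating the identity $\sum_sU_s(W)z^s=(I-zW+z^2I)^{-1}$ shows that the derivative of $v_s$ in a direction $\Delta$ is $\sum_{p+q=s-1}U_p(W)\Delta v_q$. Its contribution to (7) is the expectation of

$$\frac1d\sum_{p+q=s-1}\Big(\operatorname{tr}\big(QU_p(W)\big)\,\ell^\top Qv_q+\ell^\top QU_p(W)Qv_q\Big).$$

The trace term with $p=0$ equals $(1-\delta)\ell^\top Qv_{s-1}$. For $p\ge1$ we have $\int U_p\,d\mathrm{sc}=0$. Since $Q$ is independent of $W$, Lemma 6 bounds the $L^2$ norm of $\operatorname{tr}(QU_p(W))/d$ by $C^{p+1}d^{-1/4}$. Using $|\ell|\le|r_s|$ and the Cauchy–Schwarz inequality, all remaining terms together have expected absolute value at most $C^{s+1}\xi$.

*The derivative of $\ell$.* The derivative of $r_s$ in a direction $\Delta$ is a sum of at most $2s+1$ terms $M\Delta u$, with $\|M\|,|u|\le C^s(1+\|W\|)^{s+1}$. Each contributes the expectation of

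$$\frac1d\Big(\operatorname{tr}(QK^\top KM)\,u^\top Qv_s+u^\top QK^\top KMQv_s\Big).$$

This is at most $2d^{-1}\|K\|_F^2\|M\|\,|u|\,|v_s|$ in absolute value. On the event $\|W\|\le3$, use $\mathbb E\|K\|_F^2\le\xi d$. On its rare complement, use $\|K\|_F^2\le d$ and the moment bounds for $W$. The total is again at most $C^{s+1}\xi$.

Since $\ell^\top r_s=|Kr_s|^2$, identity (7) now yields

$$\|Kr_s\|_{L^2}^2\le\mathbb E\,\ell^\top QSQv_s+C^{s+1}\xi.\tag{8}$$

*The effect of the messages.* The vectors $\ell$ and $v_s$ are functions of $(W,Z,\Pi_t,E_i)$. By Lemma 7, we may replace each $E_j$ with $j\ne i$ in (8) by $\bar E_j$. For $t=0$ this finishes the proof. For $t\ge1$, put

$$\Gamma_j=(Z_j^\top\bar E_j+\bar E_j^\top Z_j)Q.$$

Multiply $\Gamma_j/12$ by the indicator of the event that $\|Z_j\|\le2$ and $\|\bar E_j\|\le3$. The result has operator norm at most 1, and its expected squared Frobenius norm is at most $2B/(9d)\le\xi d$. By Lemma 7, it is a $(t-1,j)$-probe. The excluded event is rare, so

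$$\|\Gamma_jv_s\|_{L^2}\le12[v_s]_{t-1}+C^{s+1}e^{-cd}.$$

Finally, $|\ell|\le|Kr_s|$. Thus $x=\|Kr_s\|_{L^2}$ satisfies

$$x^2\le\frac x\alpha\sum_{j\ne i}\|\Gamma_jv_s\|_{L^2}+C^{s+1}\xi,$$

and the lemma follows. ∎

The part of (6) that agent $i$ can compute alone decays exponentially. Define its transfer matrix by

$$\mathcal T=\begin{pmatrix}A&-(P+\delta Q)\\ I&0\end{pmatrix}.$$

**Lemma 9.** *If $\delta$ is small enough, then outside a rare $\mathcal F_{0,i}$-measurable event, $\|\mathcal T^a\|\le C4^{-a}$ for all $a\ge0$.*

**Proof.** Write $A=QWP+PWQ+PWP$. Outside a rare event, $\|PWP\|\le3\sqrt\delta$, and the $m$ singular values of $QWP$ are within $3\sqrt\delta$ of 1. Let $O$ be the partial isometry in the polar decomposition of $QWP$, and put

$$\mathcal T_0=\begin{pmatrix}O+O^\top&-P\\ I&0\end{pmatrix}.$$

Then $\|\mathcal T_0\|\le2$ and $\|\mathcal T-\mathcal T_0\|\le10\sqrt\delta$.

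Let $u$ run through an orthonormal basis of the range of $P$. On each plane spanned by $u$ and $Ou$, the matrix $O+O^\top$ swaps the two vectors, and $P=\operatorname{diag}(1,0)$. The corresponding $4\times4$ block of $\mathcal T_0$ has characteristic polynomial

$$\det\begin{pmatrix}z^2+1&-z\\-z&z^2\end{pmatrix}=z^4.$$

On the orthogonal complement of these planes, $O+O^\top$ and $P$ vanish. Hence $\mathcal T_0^4=0$.

For small $\delta$ it follows that $\|\mathcal T\|\le3$ and $\|\mathcal T^4\|\le1080\sqrt\delta\le4^{-4}$. This proves the claim. ∎

**Proof of Theorem 5.** Let $M_a$ be the upper left block of $\mathcal T^a$. Solving (6) gives

$$v_s=M_sb+\sum_{q<s}M_{s-1-q}\,r_q.$$

Let $K$ be a $(t,i)$-probe. Then $4^aKM_a/C$, set to zero on the exceptional event of Lemma 9, is also a $(t,i)$-probe. That event contributes at most $C^{s+1}e^{-cd}$ to $\|Kv_s\|_{L^2}$.

Put $\beta_s=2^{-s}+C_0^s\sqrt\xi$, with $C_0$ large. Lemma 8 gives

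$$[v_s]_t\le C\beta_s+\frac{CN}\alpha\sum_{q<s}4^{-(s-1-q)}\big([v_q]_{t-1}+\beta_q\big).$$

Since $\sum_{q<s}4^{-(s-1-q)}\beta_q\le4\beta_s$, induction on $t$ gives $[v_s]_t\le(C'N/\alpha)^{t+1}\beta_s$. ∎

## Appendix C. Proof of Theorem 2 and Corollary 3

Let $k=\lceil C_1R\log 2NR\rceil$ and $\alpha=1/k$. Let $d$ be the largest multiple of $1/\delta$ with $d\le(n/k^2)^{\gamma/(1+\gamma)}$. We choose $C_1$ large, then $C_2$ large, and then the constant in (3) large.

Condition (3) gives $d\ge\frac12(n/k^2)^{\gamma/(1+\gamma)}$ and $B/d^2\le4k^2(2NR)^{-CR}$. Because $B\ge1$,

$$\xi\le(B/d^2)^{1/8}\le e^{-C_2k}.\tag{9}$$

**Step 1: a denoising problem.** In the model of Appendix B, give agent $j$ the label vector $y_j=Z_jb$. Given $W$, the rows of $(X_j,y_j)$ are independent Gaussian vectors. Hence, given $W$ and all the $X_j$, the vectors $y_j$ are independent with

$$y_j\sim\mathcal N\Big(X_j\theta,\frac\nu dI\Big),\qquad\theta=(W^2+\alpha^2I)^{-1}Wb,\qquad\nu=\alpha^2b^\top(W^2+\alpha^2I)^{-1}b.\tag{10}$$

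Consider any $(R,B)$-protocol on the inputs $(X_j,y_j)$, after which agent $i$ outputs $\hat u\in\mathbb R^m$. Say that agent $i$ *succeeds* if

$$|\hat u-X_i\theta|\le\frac\delta{80\sqrt k}.$$

We claim that success has probability at most $2^{-k}$. It suffices to prove this for each fixed value of the protocol's randomness.

Let $q\in(0,1)$ solve $q^{-1}-q=\alpha$, so that $q\ge e^{-\alpha/2}$. The generating function of the $U_s$ gives

$$\frac1{\mathrm i\alpha-w}=\sum_{s\ge0}(-\mathrm iq)^{s+1}U_s(w),\qquad w\in[-2,2].$$

Taking imaginary parts, we obtain

$$\frac{\alpha^2}{w^2+\alpha^2}=\alpha\sum_{j\ge0}(-1)^jq^{2j+1}U_{2j}(w).\tag{11}$$

Define

$$p=\frac1{\sqrt k}\sum_{j=k}^{2k-1}(-1)^{j+1}U_{2j},\qquad h=p(W)b.$$

Then $\int p^2\,d\mathrm{sc}=1$, and (11) gives

$$\int\frac{w^2}{w^2+\alpha^2}\,p(w)\,d\mathrm{sc}(w)=\frac\alpha{\sqrt k}\sum_{j=k}^{2k-1}q^{2j+1}\ge\frac{e^{-2}}{\sqrt k}.$$

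By Lemma 6, $|h|^2$ and $\langle W\theta,h\rangle$ are within $C^kd^{-1/4}$ of these two integrals in $L^2$. Given $W$, the variable $\langle X_i\theta,Z_ih\rangle$ has mean $\delta\langle W\theta,h\rangle$ and variance at most $2|h|^2/d$. Therefore, except with probability $C^k\xi$,

$$\|Z_i\|\le2,\qquad\|E_i\|\le2,\qquad|h|\le2,\qquad\langle X_i\theta,Z_ih\rangle\ge\frac\delta{10\sqrt k}.\tag{12}$$

Since $|W\theta|\le1$ and $\alpha|\theta|\le1/2$, these inequalities also give $|X_i\theta|\le3$.

Let $K$ be the orthogonal projection onto the span of $Z_i^\top\hat u$. It has rank at most one, so it is an $(R,i)$-probe. If (12) holds and agent $i$ succeeds, then $|\hat u|\le4$ and

$$8|Kh|\ge\langle\hat u,Z_ih\rangle\ge\frac\delta{10\sqrt k}-\frac{4\delta}{80\sqrt k}=\frac\delta{20\sqrt k}.$$

By Markov's inequality and Theorem 5, the probability of success is at most

$$C^k\xi+Ck\,(CNk)^{R+1}\big(4^{-k}+C^{4k}\sqrt\xi\big).$$

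For large $C_1$ we have $Ck(CNk)^{R+1}\le2^{k-1}$. Together with (9), this proves the claim.

**Step 2: fixing the noise level.** The variance $\nu$ depends on $W$, and the reduction in Step 3 needs a known variance. By Lemma 6 and (11), $\mathbb E\nu=\alpha q+O(kd^{-1/4})$ and $\operatorname{Var}\nu\le Ck^2/d$. Thus, with probability at least $1/2$, $\nu$ lies in a fixed subinterval of $[1/(2k),2/k]$ of length $Ck/\sqrt d$.

Divide this subinterval into at most $Ck^2\sqrt N$ pieces of length at most $1/(20k\sqrt{Nd})$. Some piece $\mathcal I$ has probability at least $c/(k^2\sqrt N)$. Fix $\nu_0\in\mathcal I$.

Modify the experiment by conditioning $W$ on $\nu\in\mathcal I$ and replacing $\nu$ by $\nu_0$ in the law (10). The Kullback–Leibler divergence caused by this replacement is at most $Nm(\nu/\nu_0-1)^2\le1/100$. By Pinsker's inequality, each agent succeeds in the modified experiment with probability at most

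$$Ck^2\sqrt N\,2^{-k}+\frac1{10}\le\frac15.\tag{13}$$

In this experiment, $|\theta|^2\le\nu/\alpha^2\le2k$. Also $\max_j\|X_j\|\le8$, except with probability at most $1/10$.

**Step 3: the regression instance.** Put

$$\sigma=d^{-1/\gamma},\qquad a^2=\frac{m\sigma}{64},\qquad\rho^2=\frac{dk}{2n\sigma}.$$

Let $p_j$ be uniform on the rows of $aX_j$, let $f^*(x)=\rho\,\theta^\top x$, and let the noise be standard Gaussian. When $\max_j\|X_j\|\le8$, the instance is admissible for the following reasons.

- The inputs have squared norm at most $m\sigma\le1$.
- We have $\|f^*\|_{\mathcal H}^2\le dk^2/(n\sigma)\le1$.
- The operator $\Sigma$ has rank at most $d$ and norm at most $\sigma$. Hence $d_{\rm eff}(\lambda)\le d\min\{1,\sigma/\lambda\}\le d(\sigma/\lambda)^\gamma=\lambda^{-\gamma}$.

Agent $j$ can generate its sample from $(X_j,y_j)$ as follows. Each entry of $a\rho\,y_j$ is the value of $f^*$ at one support point, plus independent Gaussian noise of known variance

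$$\tau=\frac{a^2\rho^2\nu_0}d\le\frac m{64n}.$$

The agent draws $n$ support points uniformly. If a point is drawn $n'\le2n/m$ times, the agent repeats the corresponding entry $n'$ times and adds an independent $\mathcal N(0,I-\tau\mathbf 1\mathbf 1^\top)$ vector. This covariance is valid because $n'\tau\le1$. The resulting labels have independent standard Gaussian noise.

Since $n\ge d^2$, the probability that any point is drawn more than $2n/m$ times is at most $Nme^{-n/(3m)}\le1/10$. An agent substitutes a dummy sample if this happens to it, or if $\|X_j\|>8$.

Run the given learning protocol on these samples. Let $\hat u$ list the values of $\hat f_i/(a\rho)$ on the support of $p_i$. By (13), with probability at least $1/2$, the instance is admissible, no dummy sample is used, and agent $i$ does not succeed. In that case

$$\|\hat f_i-f^*\|_{L^2(p_i)}^2=\frac{a^2\rho^2}m|\hat u-X_i\theta|^2\ge\frac{dk}{128n}\cdot\frac{\delta^2}{6400k}=\frac{cd}n.$$

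Averaging over $i$ and over the admissible instances shows that one of them has

$$\mathcal E\ge\frac{cd}n\ge c\,(nk^{2\gamma})^{-1/(1+\gamma)}.$$

For the Gaussian kernel and $\gamma=1$, map each input $x$ to $(x,\sqrt{1-|x|^2})$. The function $z\mapsto(u^\top z)e^{-|z|^2/2}$ has norm $|u|$ in the Gaussian RKHS. For $u=(\rho\theta,0)$, it equals $e^{-1/2}\rho\,\theta^\top x$ on the new inputs. Assumption 2 holds automatically, so the same reduction applies with the labels scaled by $e^{-1/2}$. This proves Theorem 2. ∎

**Proof of Corollary 3.** (a) The upper bound is Theorem 1, applied with $\min\{R,\lfloor N^{1/(2\gamma)}\rfloor\}$ rounds. The lower bound combines Theorem 2 with the centralized bound $cT^{-1/(1+\gamma)}$.

For the latter, take $d=\lceil T^{\gamma/(1+\gamma)}\rceil$. Let every $p_i$ be uniform on $d$ orthogonal vectors of squared norm $d^{1-1/\gamma}$, and let $f^*$ have coordinates $\pm d^{-1/2}$ in their directions. Changing one sign changes the law of all the data by a divergence of at most 2. Assouad's lemma then gives risk at least $cd^{-1/\gamma}$.

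(b) Suppose that $R$ is smaller than claimed. Let $N'=\lceil(C_3R\log2R)^{2\gamma}\rceil$, with $C_3$ large in terms of $D$ and $\gamma$. If $c(\gamma,\eta,D)$ is small enough, then $N'\le N$ and $(2N'R)^{CR+1}\le T^\eta$.

Form $N'$ groups of $\lfloor N/N'\rfloor$ agents, and give the remaining agents zero inputs. Regard each group as one agent that simulates its members and averages their predictors. This gives an $(R,B)$-protocol for $N'$ agents, each with between $T/(2N')$ and $T/N'$ examples, whose worst-case risk is at most twice the original one.

Condition (3) holds for this protocol. Theorem 2 therefore gives

$$\mathfrak M(R,B)\ge c\,\Big(\frac{N'}{(R\log2N'R)^{2\gamma}}\Big)^{1/(1+\gamma)}T^{-1/(1+\gamma)}.$$

For large $C_3$ this exceeds $D\,T^{-1/(1+\gamma)}$, which is a contradiction. ∎
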